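# Stochastic comparisons of symmetric sampling designs in several dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stratified estimators of the integral of a monotone function when observations are allocated to the strata at random. For functions of one variable, Goldstein, Rinott, and Scarsini (2012) proved that stochastic majorization of exchangeable allocations implies the convex order of the estimators. We prove a comparison for grids in any dimension that has their theorem as its one-dimensional case. It implies that, for every coordinatewise monotone function and every convex loss, equal allocation to the cells is optimal among all exchangeable allocations. It is optimal even in the larger class of allocations invariant under nested permutations. On a grid of $n$ cells in dimension at least two, this class has an optimal member exactly when the sample size is congruent to $0$ or $\pm1$ modulo $n$. We also show that majorization of the cell counts alone fails to order the estimators on every such grid.

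*AMS Subject Classification:* Primary 60E15. Secondary 62D05, 65C05.

*Keywords:* convex order, stochastic majorization, stratified sampling, nested permutations, Muirhead inequality.

## 1 Introduction

Suppose that $I(f)=\mathbb E[f(U)]$ has to be estimated from $N$ evaluations of $f$, which may be noisy. One can divide the domain into $n$ equally likely strata, decide at random how many points each stratum receives, and average the observations. If the vector of counts is exchangeable, the average is unbiased. A comparison of two allocations in the convex order shows that one of them is preferable under all convex losses at once.

Goldstein, Rinott, and Scarsini (2012, Theorem 2.3) gave such a comparison when $f$ is a monotone function of one variable and the strata are intervals. The estimator then increases in the convex order as the exchangeable allocation increases in stochastic majorization. In particular, when $N=mn$ it is best to take $m$ points from each stratum. Their earlier paper (2011, Theorem 4.6) covers monotone functions of several variables, but only designs related by refinement. It shows, for instance, that equal allocation on a grid improves on independent sampling.

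The closest later results that we know are the Muirhead inequalities for convolutions of Komisarski and Rajba. In the present language, they show that the majorization comparison holds if the laws of the observations in the strata are totally ordered stochastically (2018, Theorem 3.6). More generally, it holds if their distribution functions satisfy

$$(F_a-F_b)*(F_a-F_b)\ge0\quad\text{for every pair of strata }a,b\tag{1.1}$$

(2019, Theorem 3.7). These proofs, like that of Goldstein et al. (2012), move one observation at a time and require every two strata to be comparable.

A grid in dimension $d\ge2$ has incomparable cells. Condition (1.1) can then fail for a monotone function, and moving an observation from a fuller cell to an emptier one can increase a convex risk (Example 2.5). Our purpose is to show that equal allocation is optimal nevertheless. This follows from a majorization theorem for the slabs of the grid, which for $d=1$ is the theorem of Goldstein et al. (2012). Exchangeability can be weakened to invariance under nested permutations, and we determine all sample sizes for which the resulting class contains a best design.

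We borrow the pairing of permutations and the coupling argument from Goldstein et al. (2012), and the factorization of convolution polynomials from Komisarski and Rajba (2019). The new step is a transfer of many observations at once, chosen so that one of the two slabs involved is left with equal counts. Such a transfer respects the independent randomizations within slabs, and this permits an induction on the dimension.

Definitions, main results, and a counterexample are given in Section 2. Section 3 contains the proofs, including a convolution inequality that extends the one of Komisarski and Rajba for probability measures. A small example is computed in Section 4.

## 2 Symmetric designs on grids

### 2.1 Definitions

Let $U$ be uniform on $\mathfrak U=(0,1]^d$. Fix integers $n_1,\dots,n_d\ge2$, and put $n=n_1\cdots n_d$ and $P=\prod_{j=1}^d\{1,\dots,n_j\}$. The strata are the *cells*

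$$A_a=\prod_{j=1}^d\Big(\frac{a_j-1}{n_j},\frac{a_j}{n_j}\Big],\qquad a\in P.$$

The cells with $a_1=i$ form the $i$-th *slab*. There are $r=n_1$ slabs, each made of $s=n/r$ cells.

An *array* is a family $\boldsymbol k=(k_a)_{a\in P}$ of nonnegative integers, and $\mathscr K$ is the set of arrays with total $N$. We call an array *level* if any two of its entries differ by at most one. The array of ones is $\mathbf 1$. The vector of *slab averages* $\bar{\boldsymbol k}\in\mathbb R^r$ is given by $\bar k_i=s^{-1}\sum_{a:a_1=i}k_a$.

A *nested permutation* of $P$ is a map

$$(a_1,\dots,a_d)\mapsto\big(\pi(a_1),\ \pi_{a_1}(a_2),\ \dots,\ \pi_{a_1\dots a_{d-1}}(a_d)\big),$$

where each $\pi_{a_1\dots a_{j-1}}$ is a permutation of $\{1,\dots,n_j\}$. These maps form a group $G$, which is transitive on $P$ and acts on arrays by permuting their entries. This is the randomization that Owen (1995) applies to strings of digits. Invariance of this kind is also known as hierarchical exchangeability (Austin and Panchenko, 2014).

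**Definition 2.1.** A random array $\boldsymbol K\in\mathscr K$ is *nested-symmetric* if its law is invariant under $G$. The *associated design* $\mathbb K$ consists of points $V_{aj}$, $a\in P$, $1\le j\le K_a$, which given $\boldsymbol K$ are independent, with $V_{aj}$ uniform on $A_a$.

Every exchangeable array is nested-symmetric, and for $d=1$ the two notions coincide. For integrable $f$ we consider the unbiased estimator

$$W_{\mathbb K}=\frac1N\sum_{a\in P}\sum_{j=1}^{K_a}\big(f(V_{aj})+\varepsilon_{aj}\big),$$

where the errors $\varepsilon_{aj}$ are i.i.d., have mean zero, and are independent of the design. We write $W_{m\mathbf 1}$ when every cell receives $m$ points.

For vectors of equal length, $\boldsymbol y\prec\boldsymbol x$ means that they have the same sum and that, for each $i$, the $i$ largest entries of $\boldsymbol y$ add up to no more than those of $\boldsymbol x$. Functions that preserve $\prec$ are called Schur convex.

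**Definition 2.2.** We write $Y\le_{\rm cx}X$ if $\mathbb E[\varphi(Y)]\le\mathbb E[\varphi(X)]$ for all convex $\varphi$. For random vectors, $\boldsymbol Y\prec_{\rm S}\boldsymbol X$ means that the same inequality holds for all Schur convex $\varphi$.

### 2.2 Main results

**Theorem 2.3.** *Let $f$ be integrable on $\mathfrak U$ and nondecreasing in each variable, and let $\boldsymbol K\in\mathscr K$ be nested-symmetric. Let $\boldsymbol L=(L_1,\dots,L_r)$ be an exchangeable vector of nonnegative integers with $\boldsymbol L\prec_{\rm S}\bar{\boldsymbol K}$, and let $\mathbb L$ be the design that takes $L_i$ points from every cell of the $i$-th slab. Then*

$$W_{\mathbb L}\le_{\rm cx}W_{\mathbb K}.\tag{2.1}$$

*If $N=mn$, then every nested-symmetric design, and hence every exchangeable design, satisfies*

$$W_{m\mathbf 1}\le_{\rm cx}W_{\mathbb K}.\tag{2.2}$$

Uniformity of $U$ can be relaxed. If $U=T(Z)$, with $Z$ uniform on $\mathfrak U$ and $T$ nondecreasing, the theorem applies to $f\circ T$ with the grid placed on $Z$. By the quantile transformation this covers independent components. By successive conditional quantiles it covers vectors in which each component is stochastically nondecreasing in the preceding ones. For $d=1$ we have $\bar{\boldsymbol K}=\boldsymbol K$, and we recover Theorem 2.3 of Goldstein et al. (2012).

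The majorization hypothesis is also necessary when $\boldsymbol K$ is a random nested permutation of a fixed $\boldsymbol k$, and $\boldsymbol L$ is a random permutation of a fixed $\boldsymbol\ell$ with sum $N/s$. To see this, let $f$ be the indicator of the last $i$ slabs, observed without error. The convex order compares the largest possible values of the two estimators, and letting $i$ vary gives $\boldsymbol\ell\prec\bar{\boldsymbol k}$.

The next result deals with arbitrary sample sizes. Let $\mathbb C$ be the design that puts all $N$ points in one uniformly chosen cell.

**Theorem 2.4.**

(a) *For every nested-symmetric $\boldsymbol K\in\mathscr K$ there is a nested-symmetric, almost surely level $\boldsymbol B\in\mathscr K$ such that*
$$W_{\mathbb B}\le_{\rm cx}W_{\mathbb K}\le_{\rm cx}W_{\mathbb C}$$
*for all $f$ as in Theorem 2.3.*

(b) *If $N\equiv0,1$ or $-1\pmod n$, then $\boldsymbol B$ is uniform on the level arrays in $\mathscr K$. This one exchangeable design is therefore smallest in the convex order among all nested-symmetric designs, for all such $f$.*

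(c) *If $d\ge2$ and $N\not\equiv0,\pm1\pmod n$, then no nested-symmetric design has this property. In fact, with error-free observations, none minimizes the variance simultaneously for all nondecreasing indicator functions.*

### 2.3 Majorization of the cell counts

One might expect that two exchangeable arrays ordered by $\prec_{\rm S}$ always give convexly ordered estimators. This is false on every grid of dimension at least two.

**Example 2.5.** Let $\kappa\in\{2,3\}$, $d\ge\kappa$, and $N=mn+4$ with $m\ge0$, and assume there are no errors. Let $\boldsymbol K$ and $\boldsymbol K'$ be uniformly random rearrangements, over all cells, of

$$(m+2,m+2,m,\dots,m)\quad\text{and}\quad(m+4-\kappa,\underbrace{m+1,\dots,m+1}_{\kappa},m,\dots,m).$$

Then $\boldsymbol K'\prec_{\rm S}\boldsymbol K$.

Let $C_0$ be the cell containing $(1,\dots,1)$, and for $1\le i\le\kappa$ let $C_i$ be its neighbor in direction $i$. Fix $\eta\in(0,1)$. For $0\le i\le\kappa$ choose a coordinate $j(i)\ne i$ and set

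$$\theta_i=(N+1)^i,\qquad E_i=\{x\in C_0\cup C_i:\ x_{j(i)}>1-\eta^{\theta_i}/n_{j(i)}\},\qquad f=\max_i\theta_iI_{E_i}.$$

Each $E_i$ is a box with upper corner $(1,\dots,1)$, so $f$ is nondecreasing. It vanishes outside the cells $C_i$, and on $C_i$ with $i\ge1$ it takes only the values $0$ and $\theta_i$. In any cell, an observation equals a given integer $v$ with probability at most $\eta^v$. In $C_i$ it equals $\theta_i$ with probability $(1+o(1))\eta^{\theta_i}$ as $\eta\to0$.

Let $S$ be the sum of the observations, and put

$$\tau=(m+4-\kappa)\theta_0+(m+1)(\theta_1+\dots+\theta_\kappa).$$

Under $\mathbb K'$ we have $\mathbb P(S=\tau)\ge c\eta^\tau$ for some $c>0$ and all small $\eta$.

Under $\mathbb K$ the value $\tau$ is impossible. Indeed, by uniqueness of expansions in base $N+1$, it requires $m+4-\kappa$ observations equal to $\theta_0$ and $m+1$ equal to each other $\theta_i$. The former all come from $C_0$, which must therefore have $m+2$ points. Then at least $\kappa-1$ of $C_1,\dots,C_\kappa$ have only $m$ points, and the missing values must also come from $C_0$. This needs $(m+4-\kappa)+(\kappa-1)=m+3$ points in $C_0$, a contradiction.

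Thus $\mathbb E[(S-\tau+1)_+]$ is at least $c\eta^\tau$ under $\mathbb K'$, and is $O(\eta^{\tau+1})$ under $\mathbb K$. For small $\eta$ the relation $W_{\mathbb K'}\le_{\rm cx}W_{\mathbb K}$ fails.

For $\kappa=3$ the array $\boldsymbol K'$ is level. Hence some restriction on $N$ is needed in Theorem 2.4(b) even if only exchangeable designs compete. We do not determine the exact set of admissible sample sizes for that smaller class.

## 3 Proofs and additional results

We work with finite signed measures on $\mathbb R$ having a finite absolute first moment, and we write convolution as a product. We write $\sigma\succeq\sigma'$ if $\int\varphi\,d\sigma\ge\int\varphi\,d\sigma'$ for every convex Lipschitz $\varphi$. This relation is preserved by sums. Since translates of convex functions are convex, it is also preserved under multiplication by a nonnegative measure. For probability measures it is the convex order, because every convex function is an increasing limit of convex Lipschitz functions.

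Call a family $\mu=(\mu_a)_{a\in P}$ of probability measures *aligned* if

$$(\mu_{piq}-\mu_{pi'q})(\mu_{piq'}-\mu_{pi'q'})\succeq0\tag{3.1}$$

whenever $1\le j\le d$, $p$ is a choice of the first $j-1$ coordinates, $i,i'\in\{1,\dots,n_j\}$, and $q,q'$ are choices of the last $d-j$ coordinates. Empty strings are allowed. For $d=1$ this is equivalent to (1.1), by Komisarski and Rajba (2019, Theorem 2.3). For $d\ge2$, only differences between cells on a common grid line appear.

The following lemma uses the coupling argument of Komisarski and Rajba (2018, Theorem 2.3).

**Lemma 3.1.** *Let $f$ be as in Theorem 2.3, and let $\mu_a$ be the law of an observation $f(V)+\varepsilon$ with $V$ uniform on $A_a$. Then $\mu$ is aligned.*

*Proof.* We may assume $i<i'$. The cell $A_{pi'q}$ is a translate of $A_{piq}$ in the positive $j$-th direction. Translating the sample point and keeping the same error gives variables $X\le Y$ with laws $\mu_{piq}$ and $\mu_{pi'q}$. Construct $X'\le Y'$ for $q'$ in the same way, independently of $(X,Y)$. The integral of $\varphi$ against the left side of (3.1) is

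$$\mathbb E[\varphi(Y+Y')-\varphi(X+Y')-\varphi(Y+X')+\varphi(X+X')],$$

and the expression in brackets is nonnegative by convexity. □

For an array $\boldsymbol k$ put

$$\mu^{\boldsymbol k}=\prod_{a\in P}\mu_a^{k_a},\qquad M(\boldsymbol k)=\frac1{|G|}\sum_{g\in G}\mu^{g\boldsymbol k}.$$

If $\mu$ is as in Lemma 3.1 and $\boldsymbol K$ is nested-symmetric, then

$$\mathscr L(NW_{\mathbb K})=\mathbb E[\mu^{\boldsymbol K}]=\mathbb E[M(\boldsymbol K)].\tag{3.2}$$

For random arrays with finitely many values, not necessarily symmetric, write

$$\boldsymbol X\rightsquigarrow\boldsymbol Y\quad\text{if}\quad\mathbb E[M(\boldsymbol X)]\succeq\mathbb E[M(\boldsymbol Y)]\ \text{ for every aligned family }\mu.$$

This relation is transitive and is preserved under mixtures, so it can be established conditionally. To start the inductions we allow $d=0$, in which case $P$ is a single point.

For $d\ge1$ write $P=\{1,\dots,r\}\times Q$, and let $H$ be the group of nested permutations of $Q$. An array on $P$ is a list $(\boldsymbol k_1,\dots,\boldsymbol k_r)$ of arrays on $Q$, one for each slab. Each family $(\mu_{iq})_{q\in Q}$ is aligned, and we denote its average over $H$ by $M_i$, in analogy with $M$. A uniform element of $G$ consists of a uniform permutation of the slabs and independent uniform elements of $H$, one for each slab. Therefore

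$$M(\boldsymbol k)=\frac1{r!}\sum_\pi\prod_{i=1}^rM_{\pi(i)}(\boldsymbol k_i).\tag{3.3}$$

In particular, the order in which the slabs are listed is immaterial. Comparing the terms of (3.3) one by one also gives a substitution rule:

$$\boldsymbol k_1\rightsquigarrow\boldsymbol Y\text{ on }Q\quad\Longrightarrow\quad(\boldsymbol k_1,\boldsymbol k_2,\dots,\boldsymbol k_r)\rightsquigarrow(\boldsymbol Y,\boldsymbol k_2,\dots,\boldsymbol k_r).\tag{3.4}$$

The next lemma provides the transfers between slabs.

**Lemma 3.2.** *Let $\boldsymbol u,\boldsymbol v$ be arrays on $Q$, let $h$ be uniform on $H$, and let $R$ be a fixed list of $r-2$ arrays on $Q$. If $\alpha\ge\beta\ge0$ are integers and $\boldsymbol v\le\beta\mathbf 1$, then*

$$(\alpha\mathbf 1+\boldsymbol u,\ \beta\mathbf 1-\boldsymbol v,\ R)\rightsquigarrow(\alpha\mathbf 1+\boldsymbol u-h\boldsymbol v,\ \beta\mathbf 1,\ R),\tag{3.5}$$

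$$(\alpha\mathbf 1+\boldsymbol u,\ \beta\mathbf 1-\boldsymbol v,\ R)\rightsquigarrow(\alpha\mathbf 1,\ \beta\mathbf 1+\boldsymbol u-h\boldsymbol v,\ R).\tag{3.6}$$

*For arbitrary arrays $\boldsymbol u,\boldsymbol v$,*

$$(\boldsymbol u+h\boldsymbol v,\ \mathbf 0,\ R)\rightsquigarrow(\boldsymbol u,\boldsymbol v,R).\tag{3.7}$$

*Proof.* All the displayed arrays have nonnegative entries. Fix an aligned family and two slabs $i<i'$. Put $x_q=\mu_{iq}$ and $y_q=\mu_{i'q}$, and define

$$T(\boldsymbol c,\boldsymbol c')=x^{\boldsymbol c}y^{\boldsymbol c'}+x^{\boldsymbol c'}y^{\boldsymbol c}.$$

For an array $\boldsymbol z$ on $Q$, replacing the factors of $x^{\boldsymbol z}$ one at a time gives $x^{\boldsymbol z}-y^{\boldsymbol z}=\sum_q(x_q-y_q)\rho_q$ with nonnegative measures $\rho_q$. Hence (3.1), with $j=1$, implies that for any arrays $\boldsymbol c,\boldsymbol z,\boldsymbol w$,

$$T(\boldsymbol c+\boldsymbol z+\boldsymbol w,\boldsymbol c)-T(\boldsymbol c+\boldsymbol w,\boldsymbol c+\boldsymbol z)=x^{\boldsymbol c}y^{\boldsymbol c}(x^{\boldsymbol z}-y^{\boldsymbol z})(x^{\boldsymbol w}-y^{\boldsymbol w})\succeq0.\tag{3.8}$$

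Let $h_1,h_2,h$ be independent and uniform on $H$, and set

$$\bar T(\boldsymbol k_1,\boldsymbol k_2)=\mathbb E[T(h_1\boldsymbol k_1,h_2\boldsymbol k_2)]=M_i(\boldsymbol k_1)M_{i'}(\boldsymbol k_2)+M_{i'}(\boldsymbol k_1)M_i(\boldsymbol k_2).$$

The terms of (3.3) with $\{\pi(1),\pi(2)\}=\{i,i'\}$ add up to $\bar T(\boldsymbol k_1,\boldsymbol k_2)$ times a nonnegative measure that does not depend on $\boldsymbol k_1,\boldsymbol k_2$. It is thus enough to prove each comparison for $\bar T$.

Apply (3.8) with

$$\boldsymbol c=\beta\mathbf 1-h_2\boldsymbol v,\qquad\boldsymbol z=h_2\boldsymbol v,\qquad\boldsymbol w=(\alpha-\beta)\mathbf 1+h_1\boldsymbol u.$$

Taking expectations gives

$$\bar T(\alpha\mathbf 1+\boldsymbol u,\beta\mathbf 1-\boldsymbol v)\succeq\mathbb E[T(\alpha\mathbf 1+h_1\boldsymbol u-h_2\boldsymbol v,\ \beta\mathbf 1)]=\mathbb E[\bar T(\alpha\mathbf 1+\boldsymbol u-h\boldsymbol v,\ \beta\mathbf 1)].$$

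The equality holds because $(h_1,h_2)$ has the same law as $(h_1,h_1h)$, and constant arrays are fixed by $H$. This proves (3.5).

For (3.6), keep $\boldsymbol c$ and take $\boldsymbol z=h_1\boldsymbol u$ and $\boldsymbol w=(\alpha-\beta)\mathbf 1+h_2\boldsymbol v$. The same reasoning gives

$$\bar T(\alpha\mathbf 1+\boldsymbol u,\beta\mathbf 1-\boldsymbol v)\succeq\mathbb E[T(\alpha\mathbf 1,\ \beta\mathbf 1+h_1\boldsymbol u-h_2\boldsymbol v)]=\mathbb E[\bar T(\alpha\mathbf 1,\ \beta\mathbf 1+\boldsymbol u-h\boldsymbol v)].$$

For (3.7), take $\boldsymbol c=\mathbf 0$, $\boldsymbol w=h_1\boldsymbol u$ and $\boldsymbol z=h_2\boldsymbol v$. Then

$$\mathbb E[\bar T(\boldsymbol u+h\boldsymbol v,\mathbf 0)]=\mathbb E[T(h_1\boldsymbol u+h_2\boldsymbol v,\mathbf 0)]\succeq\bar T(\boldsymbol u,\boldsymbol v).\qquad\square$$

The transfers (3.5) and (3.6) make one slab constant, but they may leave the other more uneven than before. The induction in the following lemma repairs this.

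**Lemma 3.3.**

(a) *For every array $\boldsymbol k$ on $P$ there is a random level array $\boldsymbol Y$, with the same total, such that $\boldsymbol k\rightsquigarrow\boldsymbol Y$.*

(b) *Let $d\ge1$, and let $\boldsymbol X$ be a random array whose vector of slab averages $\boldsymbol t$ is nonrandom. Suppose that $t_i>\alpha\ge\beta>t_j$ for some integers $\alpha,\beta$, and put $\delta=\min\{t_i-\alpha,\beta-t_j\}$. Then $\boldsymbol X\rightsquigarrow\boldsymbol X'$ for a random array $\boldsymbol X'$ whose slab averages are obtained from $\boldsymbol t$ by replacing $(t_i,t_j)$ with $(t_i-\delta,t_j+\delta)$.*

*Proof.* Part (a) is trivial for $d=0$. We assume (a) on $Q$, and prove first (b) and then (a) on $P$. Applying (3.4) to the slabs in turn gives the following fact.

$(*)$ *Every random array $\boldsymbol X$ on $P$ satisfies $\boldsymbol X\rightsquigarrow\boldsymbol X^*$, where $\boldsymbol X^*$ has the same slab averages and each of its slabs is level.*

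To prove (b), we may therefore assume, after conditioning, that $\boldsymbol X$ is a fixed array $\boldsymbol k$ with level slabs. The entries of $\boldsymbol k_i$ are at least $\lfloor t_i\rfloor\ge\alpha$, and those of $\boldsymbol k_j$ are at most $\lceil t_j\rceil\le\beta$. Thus

$$\boldsymbol k_i=\alpha\mathbf 1+\boldsymbol u,\qquad\boldsymbol k_j=\beta\mathbf 1-\boldsymbol v,$$

where $\boldsymbol u$ and $\boldsymbol v\le\beta\mathbf 1$ are arrays with averages $t_i-\alpha$ and $\beta-t_j$. Use (3.5) if $\delta=\beta-t_j$, and (3.6) otherwise. The new slab averages are as claimed, whatever the value of $h$.

To prove (a), start from $\boldsymbol k$. As long as some integer $m$ lies strictly between two slab averages, apply (b) with $\alpha=\beta=m$. The vector $\boldsymbol t$ of slab averages remains nonrandom, and $\sum_it_i^2$ strictly decreases because $0<\delta<t_i-t_j$. The entries of $\boldsymbol t$ are nonnegative multiples of $1/s$ with a fixed sum, so the process stops.

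At that point all slab averages lie in $[m,m+1]$, where $m=\lfloor\min_it_i\rfloor$. A last use of $(*)$ produces an array with all entries in $\{m,m+1\}$. □

We can now prove the convolution inequality behind Theorem 2.3. Its case $d=1$ is Theorem 3.7 of Komisarski and Rajba (2019) for probability measures. For a vector $\boldsymbol\ell$ of $r$ nonnegative integers, write $\boldsymbol\ell^\flat=(\ell_1\mathbf 1,\dots,\ell_r\mathbf 1)$.

**Proposition 3.4.** *If $\mu$ is aligned and $\boldsymbol\ell\prec\bar{\boldsymbol k}$, then $M(\boldsymbol\ell^\flat)\le_{\rm cx}M(\boldsymbol k)$. In particular, if $\boldsymbol k$ has total $mn$, then*

$$\Big(\prod_{a\in P}\mu_a\Big)^m\le_{\rm cx}\frac1{|G|}\sum_{g\in G}\prod_{a\in P}\mu_{g(a)}^{k_a}.$$

*Proof.* We follow the classical transfer argument of Hardy, Littlewood, and Pólya (1952, p. 47). By (3.3) we may assume that $\boldsymbol\ell$ and $\bar{\boldsymbol k}$ are both nonincreasing. Starting from $\boldsymbol k$, we construct a $\rightsquigarrow$-chain of random arrays whose nonrandom slab averages $\boldsymbol t$ satisfy

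$$t_1+\dots+t_b\ge\ell_1+\dots+\ell_b\quad(1\le b\le r),\quad\text{with equality for }b=r.\tag{3.9}$$

If $\boldsymbol t\ne\boldsymbol\ell$, let $j$ be the first index with $t_j<\ell_j$. By (3.9) there is $i<j$ with $t_i>\ell_i$. Then $t_i>\ell_i\ge\ell_j>t_j$, so Lemma 3.3(b) applies with $\alpha=\ell_i$ and $\beta=\ell_j$.

After this step, the first $j-1$ coordinates of $\boldsymbol t$ are still at least those of $\boldsymbol\ell$, and the partial sums with $b\ge j$ are unchanged. Hence (3.9) persists. Moreover $\boldsymbol t$ agrees with $\boldsymbol\ell$ in at least one more coordinate, so we reach $\boldsymbol t=\boldsymbol\ell$ in at most $r$ steps.

Now apply $(*)$. A level slab with an integer average is constant, and therefore $\boldsymbol k\rightsquigarrow\boldsymbol\ell^\flat$. The last assertion is the case $\boldsymbol\ell=(m,\dots,m)$. □

*Proof of Theorem 2.3.* Every function of the sum of the coordinates is Schur convex. Hence $\sum_iL_i=N/s$ almost surely, and $\boldsymbol L$ has finite support. Compactly supported vectors ordered by $\prec_{\rm S}$ can be coupled so as to be ordered by $\prec$ almost surely (Strassen, 1965; see Goldstein et al., 2012, Lemma 3.1). We may thus assume $\boldsymbol L\prec\bar{\boldsymbol K}$.

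Lemma 3.1 and Proposition 3.4 give $\mathbb E[M(\boldsymbol L^\flat)]\le_{\rm cx}\mathbb E[M(\boldsymbol K)]$. Since $\boldsymbol L$ is exchangeable, $\boldsymbol L^\flat$ is nested-symmetric, and (2.1) follows from (3.2). For (2.2) take $\boldsymbol L=(m,\dots,m)$. □

*Proof of Theorem 2.4.* (a) Lemma 3.3(a), applied conditionally on $\boldsymbol K$, gives a random level $\boldsymbol Y\in\mathscr K$ with $\boldsymbol K\rightsquigarrow\boldsymbol Y$. Let $\boldsymbol B=g\boldsymbol Y$, with $g$ uniform on $G$ and independent of $\boldsymbol Y$. The first inequality follows from Lemma 3.1 and (3.2).

For the second, let $\boldsymbol e_P$ be an array with one entry equal to $1$ and all others zero. We show by induction that $N\boldsymbol e_P\rightsquigarrow\boldsymbol k$ for all $\boldsymbol k\in\mathscr K$, the case $d=0$ being trivial. Using (3.7) $r-1$ times, we find a random array $\boldsymbol Z$ on $Q$, with total $N$, such that $(\boldsymbol Z,\mathbf 0,\dots,\mathbf 0)\rightsquigarrow\boldsymbol k$. By induction $N\boldsymbol e_Q\rightsquigarrow\boldsymbol Z$, and (3.4) completes the step. Finally, $M(N\boldsymbol e_P)$ is the law of $NW_{\mathbb C}$.

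(b) For these values of $N$, a level array is constant apart from at most one entry. Since $G$ is transitive on $P$, the level arrays in $\mathscr K$ form a single orbit. The only invariant law on it is the uniform one.

(c) For a string $p$ of initial coordinates, let $S_p=S_p(\boldsymbol k)$ be the sum of $k_a$ over all $a$ that begin with $p$. Fix $j$, put $b=n_j$, and define the $G$-invariant quantity

$$D_j(\boldsymbol k)=\sum_p\sum_{i=1}^b\big(S_{pi}-S_p/b\big)^2,$$

where $p$ ranges over the strings of length $j-1$.

Let $f$ be the indicator of the cells with $a_j=b$, which is nondecreasing. Then

$$NW_{\mathbb K}-N/b=\sum_p\big(S_{pb}(\boldsymbol K)-S_p(\boldsymbol K)/b\big).$$

Permute the $j$-th coordinate uniformly at random, independently for each $p$. This does not change the law of $\boldsymbol K$, and given the original array the summands become independent and centered. Consequently

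$$\operatorname{Var}[W_{\mathbb K}]=\frac{\mathbb E[D_j(\boldsymbol K)]}{bN^2}.$$

The uniform law on any orbit is nested-symmetric. So a design that minimizes all these variances is concentrated on arrays that minimize $D_1,\dots,D_d$ simultaneously over $\mathscr K$.

We identify the minimizers of $D_j$. For an integer $t$ with remainder $\rho$ modulo $b$, put $\gamma(t)=\rho(b-\rho)/b$. This is the minimum of $\sum_{i=1}^b(z_i-t/b)^2$ over integer vectors with sum $t$, and only level vectors attain it. If $t'$ has remainder $\rho'$, then

$$\gamma(t)+\gamma(t')-\gamma(t+t')=\frac2b\min\{\rho\rho',(b-\rho)(b-\rho')\}.$$

The right side is nonnegative, and it vanishes only if $b$ divides $t$ or $t'$. Hence

$$D_j(\boldsymbol k)\ge\sum_p\gamma(S_p)\ge\gamma(N).$$

The bound is attained by assigning all points to one $p$ and making $(S_{p1},\dots,S_{pb})$ level. Thus a minimizer of $D_j$ has two properties: every vector $(S_{p1},\dots,S_{pb})$ is level, and at most one $S_p$ is not divisible by $n_j$.

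Suppose that $\boldsymbol k$ minimizes every $D_j$. By the case $j=1$, its totals over strings of length one are level. Let $j\ge2$ and assume that the totals over strings of length $j-1$ are level. There are at least two of them, so one is a multiple $mn_j$ of $n_j$. Any different total equals $mn_j\pm1$, which is not divisible by $n_j$, so there is at most one such exception. The totals over strings of length $j$ therefore all equal $m$, except for at most one that equals $m\pm1$. In particular they are level. Since $d\ge2$, this conclusion holds for $j=d$, and it gives $N\equiv0,\pm1\pmod n$. □

Monotonicity enters Theorems 2.3 and 2.4(a,b) only through (3.1). Suppose, for example, that $f$ is a monotone function of one variable and that its $n=n_1\cdots n_d$ consecutive strata are labeled by $P$ in lexicographic order. The proof of Lemma 3.1 applies unchanged. So even in one dimension, (2.2) extends from exchangeable designs to designs that are nested-symmetric for any factorization of $n$.

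## 4 A numerical example

Take the $2\times2$ grid, $N=4$, and no errors. Let $f$ equal $0$ on $A_{11}$, $1$ on $A_{12}$, and $2$ on $A_{22}$. On $A_{21}$ let $f=0$ for $x_1\le3/4$ and $f=2$ for $x_1>3/4$. This function is nondecreasing and $I(f)=1$. Condition (1.1) fails, since the integral of $|x-2|$ against $(\mu_{12}-\mu_{21})^2$ is $-1$.

The scaled error $\Delta=4(W_{\mathbb K}-1)$ equals $K_{22}-K_{11}$ plus a sum of $K_{21}$ independent random signs. This gives the following exact values.

| Allocation | $\mathbb E\lvert\Delta\rvert$ | $\mathbb E[\Delta^2]$ |
|---|---|---|
| $(1,1,1,1)$ | $1$ | $1$ |
| random rearrangement of $(2,1,1,0)$ | $7/6$ | $7/3$ |
| random rearrangement of $(2,2,0,0)$ | $3/2$ | $11/3$ |
| random rearrangement of $(3,1,0,0)$ | $47/24$ | $5$ |
| random rearrangement of $(4,0,0,0)$ | $19/8$ | $9$ |
| two points in each cell of a random slab | $2$ | $5$ |
| two points in each cell of a random diagonal | $1/2$ | $1$ |

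The first six designs are nested-symmetric. Their risks lie between those of the first and the fifth, in agreement with Theorem 2.4. The last design is unbiased and invariant under permutations of whole rows and whole columns, yet its mean absolute error is half that of equal allocation. Nested symmetry in (2.2) therefore cannot be weakened to row and column symmetry.
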